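# Generic Identifiability of Deep Belief Networks and Boltzmann Machines with Wide Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigmoid belief networks, deep belief networks and Boltzmann machines explain binary data by layers of binary hidden units. It is natural to ask whether the distribution of the data determines these units. Existing results for the directed networks need layers that shrink geometrically with depth, and those for restricted Boltzmann machines leave a finite ambiguity of unknown size. In this paper we show that almost every fully connected network of these kinds is identifiable, up to permuting and flipping hidden units, under a counting condition. Each layer below the top, of width $n$, must have at most $2^{n-5}$ parameters in and above it. Identifiability fails if there are $2^n$ such parameters, so the condition is sharp to within five units per layer. With one hidden layer we reduce the gap to one unit. The result extends to sparse networks in which every hidden unit has polylogarithmically many children.

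## 1 Introduction

The hidden units of a generative model are often read as features, skills or causes. This reading presupposes that the observed distribution determines them. Otherwise two fits to unlimited data may give different accounts of what is hidden.

The classical models with many binary hidden units are the sigmoid belief network [15], the restricted Boltzmann machine (RBM) [17], the deep belief network [11] and the deep Boltzmann machine [16]. None is identifiable at every parameter value, since a hidden unit whose weights are all zero leaves no trace. The appropriate question is whether they are *generically* identifiable, that is, identifiable outside a set of parameters of measure zero. To our knowledge this question has been open even for sigmoid belief networks of constant width, and for RBMs with more hidden than visible units.

In this paper we show that all four models are generically identifiable almost as soon as counting parameters allows it. A layer needs only logarithmically many units in the number of parameters in and above it. Hidden layers may therefore be exponentially wider than the visible layer, and networks of constant width may be exponentially deep.

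The proof has two parts. First we compute the rank of the Jacobian, in a limit where each unit is log-linear in its inputs. Then we show that a model which stays locally identifiable after the deletion of any one visible unit is globally identifiable. Neither part depends on the form of the hidden distribution, so they can be applied one layer at a time.

## 2 Limitations of Latent Class and Dimension Arguments

The usual approach regards $m$ binary hidden units as a single variable with $2^m$ states, so that the $n$ visible units follow a mixture of $2^m$ product distributions. Allman, Matias and Rhodes [1] used Kruskal's theorem [12] to show that such mixtures are generically identifiable when $n\ge 2m+1$.

Gu and Dunson [10] and Lee and Gu [13] developed this approach for deep directed models, and theirs are the closest results to ours. They give explicit conditions for strict and for generic identifiability, and [13] allows many types of observed variable. Their conditions require each layer to be at least twice as wide as the one above it.

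Sharper results on mixtures [3] cannot remove the need for shrinking layers. An unrestricted mixture has $(n+1)2^m-1$ parameters, so it is never identifiable when $m\ge n$. A sigmoid belief network with one hidden layer has only $nm+n+m$ parameters, and a proof for wide layers has to use this structure.

A second approach computes the dimension of the model. Cueto, Morton and Sturmfels [5] conjectured that the RBM always has the dimension predicted by counting parameters, and Montúfar and Morton [14] proved it. When the count permits, a generic RBM therefore shares its distribution with only finitely many others. This does not show that the others are relabelings of it. Indeed, some Bayesian networks with one binary hidden variable have a generically four-to-one parameterization, although relabeling accounts for only a factor of two [2].

## 3 Networks, Relabelings and Covers

An *architecture* consists of non-empty layers of units $V_0,\dots,V_L$, of widths $n_0,\dots,n_L$, with a bipartite graph between each pair of consecutive layers. The layer $V_0$ is visible and the others are hidden. For $i\in V_\ell$ we write $\mathrm{pa}(i)$ for its neighbors in $V_{\ell+1}$, and call $i$ their *child*, even when the model is undirected. The architecture is *fully connected* if all the bipartite graphs are complete.

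Each unit takes a value $x_i\in\{0,1\}$ and carries an affine function
$$\theta_i(x)=b_i+\sum_{j\in \mathrm{pa}(i)}w_{ij}x_j .$$
The real numbers $b_i$ and $w_{ij}$ are the parameters.

**Definition 1** *A* network of type $k\in\{0,1,\dots,\infty\}$ *is an architecture together with parameter values and the joint law*
$$P(x)\;\propto\;\prod_{\ell<k}\prod_{i\in V_\ell}\frac{e^{x_i\theta_i(x)}}{1+e^{\theta_i(x)}}\;\prod_{\ell\ge k}\prod_{i\in V_\ell}e^{x_i\theta_i(x)} . \tag{1}$$
*Its* visible law *is the marginal on $V_0$.*

Type $\infty$ gives sigmoid belief networks and type $L-1$ gives deep belief networks. Type $0$ gives deep Boltzmann machines, which are RBMs when $L=1$.

A *relabeling* of a layer permutes its units and replaces $x_i$ by $1-x_i$ for some of them. This preserves the form (1) and, up to the permutation, the graphs. Two networks are *equivalent* if one is obtained from the other by relabeling hidden layers. Equivalent networks have the same visible law.

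Let $p_\ell$ be the number of parameters carried by the units of $V_\ell\cup\dots\cup V_L$.

**Definition 2** *A set $C\subseteq V_\ell$ is a* cover *if every unit of $V_{\ell+1}$ has a child in $C$. Let $c_\ell$ be the largest number of pairwise disjoint covers in $V_\ell$. An architecture is* admissible *if*
$$p_\ell\le 2^{\,c_\ell-5}\qquad\text{for all } \ell<L .$$

In a fully connected architecture each single unit is a cover, so $c_\ell=n_\ell$.

Throughout, 'almost every' and 'null' refer to Lebesgue measure. A real analytic function on a connected open set vanishes either identically or only on a closed null set. Applying this to minors, a matrix that depends analytically on a point of Euclidean space, and is injective somewhere, is injective almost everywhere. We say that a map is an *immersion* at a point if its derivative there is injective.

## 4 Layer Models

Deleting $V_0$ from a network of type $k$ with $L\ge1$ leaves the *upper network*, which has type $\max(k-1,0)$. Let $\mu$ be the visible law of the upper network. It is a positive distribution on $\{0,1\}^m$, where $m=n_1$. Write $V_0=[n]$, and for $A\subseteq[n]$ put
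$$F_A=\sum_{h\in\{0,1\}^m}\mu(h)\prod_{i\in A}g(\theta_i(h)). \tag{2}$$
The *link* $g$ depends on the type.

- If $k\ge1$, take $g(z)=\sigma(z)=1/(1+e^{-z})$. Then $F_A$ is the probability that all units in $A$ equal $1$. These are Möbius parameters in the sense of [6].
- If $k=0$, take $g=\exp$. Then $F_A=P(1_A)/P(0)$, where $1_A$ is the visible configuration with support $A$.

In both cases $F=(F_A)_{A\subseteq[n]}$ and the visible law are analytic functions of each other. It is convenient to let the hidden law range over an arbitrary family.

**Definition 3** *A* layer model *consists of a link $g\in\{\sigma,\exp\}$, sets $\mathrm{pa}(i)\subseteq[m]$ for $i\in[n]$, where $m\ge1$, and an analytic map $\xi\mapsto\mu_\xi$ from $\mathbb R^d$ to the positive distributions on $\{0,1\}^m$. Its parameter is $\omega=(\xi,\theta_1,\dots,\theta_n)\in\mathbb R^p$, and $F(\omega)$ is given by (2).*

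Here $\theta_i$ ranges over the space $\mathcal A_i$ of affine functions of $h_{\mathrm{pa}(i)}$. We write $\mathcal A$ for the space of all affine functions of $h$, which has dimension $m+1$. For $A\subseteq[n]$ we write $\theta_A=\sum_{i\in A}\theta_i$, and use the same convention for the other sequences $\alpha_i$ and $q_i$ below.

Counting gives a necessary condition for identifiability.

**Proposition 4** *If $p_\ell\ge2^{n_\ell}$ for some $\ell$, then almost every network with this architecture shares its visible law with infinitely many inequivalent networks of the same architecture and type.*

*Proof:* By iterating (2), the visible law depends on these $p_\ell$ parameters only through a distribution on $\{0,1\}^{n_\ell}$. The map to that distribution has rank less than $p_\ell$, and its rank is constant outside a closed null set. There its fibers have positive dimension, by the constant rank theorem. Equivalence classes are finite. □

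## 5 Local Identifiability in a Log-linear Limit

With the exponential link, $F_A$ depends on the units in $A$ only through $\theta_A$. We will choose the $\theta_i$ so that these sums take exponentially many values, while still satisfying many short additive relations. We begin with two elementary lemmas.

**Lemma 5** *Let $\mathcal U$ be a $D$-dimensional space of real analytic functions on $\mathbb R$, and let $Q$ be a set of at least $D$ positive numbers. For all sufficiently small $\varepsilon>0$, no non-zero member of $\mathcal U$ vanishes on $\varepsilon Q$.*

*Proof:* Choose a basis $f_b(t)=t^{e_b}+O(t^{e_b+1})$ with $e_1<\dots<e_D$, and distinct $q_1,\dots,q_D\in Q$. Then
$$\det[f_b(\varepsilon q_a)]=\varepsilon^{e_1+\dots+e_D}\big(\det[q_a^{e_b}]+O(\varepsilon)\big).$$
By Descartes' rule of signs, a non-zero polynomial with at most $D$ monomials has at most $D-1$ positive roots. Hence $\det[q_a^{e_b}]\neq0$. □

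**Lemma 6** *For $N\ge2$ there are positive integers $q_1=1,q_2,\dots,q_N$, and sets $I_i\subseteq[i-1]$ for $2\le i\le N$, such that:*

1. *$q_i=q_{I_i}$ for each $i\ge2$;*
2. *every integer from $1$ to $2^{N-2}$ equals $q_A$ for some $A\subseteq[N]$;*
3. *for each $i\geq 2$, the sums $q_B$ with $B$ disjoint from $I_i\cup\{i\}$ take at least $2^{N-4}/N$ distinct values.*

*Proof:* Let $s=\lceil\log_2N\rceil$, so that $N\le2^s<2N$. Let $I_i$ consist of the $\min(s,i-1)$ indices immediately before $i$, and define $q_i$ by property 1.

Put $S_i=q_1+\dots+q_i$, with $S_i=0$ for $i\le0$. For $i\ge2$ we have $S_i=2S_{i-1}-S_{i-1-s}$. This gives $S_i\le2^{i-1}$, and therefore
$$\frac{S_i}{2^{i-1}}\ge\frac{S_{i-1}}{2^{i-2}}-2^{-s-1}.$$
Summing, $S_N\ge2^{N-1}(1-N2^{-s-1})\ge2^{N-2}$. Since $q_i\le S_{i-1}+1$ for every $i$, each integer in $[0,S_N]$ is a subset sum. This proves property 2.

Removing one index at most halves the number of distinct subset sums. Removing at most $s+1$ indices thus leaves at least $2^{N-2}/2^{s+1}\ge2^{N-4}/N$ of them. □

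**Lemma 7** *Let $\mu$ be a positive function on $\{0,1\}^m$, and let $\mathcal W$ be a $d$-dimensional space of real functions on $\{0,1\}^m$. Suppose that $N\geq 2$ and*
$$d+N(m+1)\le2^{N-4}. \tag{3}$$
*Then for almost every $(\theta_1,\dots,\theta_N)\in\mathcal A^N$, the equations*
$$\sum_h\big[\nu(h)+\mu(h)\alpha_A(h)\big]e^{\theta_A(h)}=0\qquad(A\subseteq[N]) \tag{4}$$
*have only the zero solution in $\nu\in\mathcal W$ and $\alpha_1,\dots,\alpha_N\in\mathcal A$.*

*Proof:* It suffices to find one such $\theta$. Let $\lambda(h)=\sum_j2^jh_j$, which is injective on the cube. For a function $f$ on the cube put $\hat f(t)=\sum_hf(h)e^{t\lambda(h)}$. The $2^{m+1}$ functions $e^{t\lambda(h)}$ and $te^{t\lambda(h)}$ are linearly independent. So the linear maps
$$\alpha\mapsto\widehat{\mu\alpha}(t),\qquad(\nu,\alpha)\mapsto\hat\nu(t)+t\,\widehat{\mu\alpha}(t)$$
are injective on $\mathcal A$ and $\mathcal W\times\mathcal A$ respectively. Call their images $\mathcal U_1$ and $\mathcal U_2$. They have dimensions $m+1$ and $d+m+1$.

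Take the integers of Lemma 6, and set $\theta_i=\varepsilon q_i\lambda$. Here $\varepsilon$ is small enough for the finitely many applications of Lemma 5 below; neither $\mathcal U_1$ nor $\mathcal U_2$ depends on $\varepsilon$. Equation (4) becomes
$$\hat\nu(\varepsilon q_A)+\widehat{\mu\alpha_A}(\varepsilon q_A)=0. \tag{5}$$

Fix $i\ge2$, and let $B$ be disjoint from $I_i\cup\{i\}$. The sets $B\cup\{i\}$ and $B\cup I_i$ have the same sum $q_i+q_B$. Subtracting their equations eliminates $\nu$, and shows that the transform of $\mu(\alpha_i-\alpha_{I_i})$ vanishes at $\varepsilon(q_i+q_B)$. By Lemma 6 and (3), there are at least $m+1$ such points. Lemma 5, applied to $\mathcal U_1$, gives $\alpha_i=\alpha_{I_i}$.

Thus the $\alpha_i$ obey the same recursion as the $q_i$, and $\alpha_A=q_A\alpha_1$ for all $A$. Now (5) says that
$$\hat\nu(t)+t\,\varepsilon^{-1}\widehat{\mu\alpha_1}(t)$$
vanishes at $t=\varepsilon,2\varepsilon,\dots,2^{N-2}\varepsilon$. This function lies in $\mathcal U_2$, whose dimension is at most $2^{N-2}$. By Lemma 5 it is zero. Hence $\nu=0$ and $\alpha_1=0$, and so every $\alpha_i=0$. □

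The logistic link inherits this behavior from its tail.

**Lemma 8** *If $F$ is an immersion at some point for a layer model with link $\exp$, then the same is true when the link is replaced by $\sigma$.*

*Proof:* Subtract $t$ from every bias $b_i$, and multiply row $A$ of the logistic Jacobian by $e^{t|A|}$. Both $e^t\sigma(z-t)$ and $e^t\sigma'(z-t)$ tend to $e^z$ as $t\to\infty$. So the rescaled matrix converges to the exponential Jacobian, and is injective for large $t$. □

**Proposition 9** *Suppose that a layer model has $N\geq 2$ disjoint covers, that (3) holds, and that $\xi\mapsto\mu_\xi$ is an immersion at some point. Then $F$ is an immersion almost everywhere.*

*Proof:* By Lemma 8 we may take $g=\exp$. Fix $\xi$ at which $\mu_\xi$ is an immersion, put $\mu=\mu_\xi$, and let $\mathcal W$ be the image of the derivative there. The kernel of the derivative of $F$ corresponds to the solutions $\nu\in\mathcal W$, $\alpha_i\in\mathcal A_i$ of (4), where $A$ now ranges over subsets of $[n]$. We show that this kernel is zero for almost every $\theta$.

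Let $C_1,\dots,C_N$ be the covers. The linear map $\theta\mapsto(\theta_{C_1},\dots,\theta_{C_N})$ is onto $\mathcal A^N$. Apply Lemma 7 to the equations in which $A$ is a union of covers. For almost every $\theta$ they force $\nu=0$ and $\alpha_{C_a}=0$ for all $a$.

Now fix a unit $i$, and number the covers so that $i\notin C_1\cup\dots\cup C_{N-1}$. For each union $B$ of these $N-1$ covers, the equation for $B\cup\{i\}$ reduces to
$$\sum_h\mu(h)\alpha_i(h)e^{\theta_i(h)+\theta_B(h)}=0 .$$
Consider this as a linear system in $\alpha_i$. When $\theta_i=0$ and $\theta_{C_a}=\varepsilon2^{a-1}\lambda$, it says that $\widehat{\mu\alpha_i}$ vanishes at $\varepsilon,2\varepsilon,\dots,(2^{N-1}-1)\varepsilon$. For small $\varepsilon$ this forces $\alpha_i=0$, by Lemma 5. The system is therefore injective for almost every $\theta$. Intersecting these finitely many conditions completes the proof. □

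## 6 Main Results

We first pass from local to global identifiability for a single layer, and then proceed by induction on depth.

### 6.1 Deleting a Visible Unit

Write $F_{-i}=(F_A)_{A\not\ni i}$, regarded as a function of the parameters $\omega_{-i}$ other than $\theta_i$. This is the map $F$ of the layer model with unit $i$ deleted.

**Definition 10** *A layer model is* deletion-regular *if it has three disjoint covers and each $F_{-i}$ is an immersion almost everywhere.*

Wherever all the $F_{-i}$ are immersions, so is $F$.

**Corollary 11** *Suppose that a layer model has $c$ disjoint covers and $p\le2^{c-5}$ parameters. If $\xi\mapsto\mu_\xi$ is an immersion somewhere, the model is deletion-regular. Otherwise $F$ is nowhere an immersion.*

*Proof:* The bound forces $c\ge5$. Deleting a unit leaves $N=c-1$ disjoint covers. Each cover carries at least $m+1$ parameters, so $d+N(m+1)\le p\le2^{N-4}$, and Proposition 9 applies. The last claim follows from the chain rule. □

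Deducing global uniqueness from local uniqueness with some slack has precedents. Tanigawa [18] showed that vertex-redundant rigidity of a graph implies generic global rigidity. Casarotti and Mella [4] deduce identifiability of secant varieties from non-defectivity with an extra summand. Our argument treats a competing parameter as an analytic function of the true one, which the next lemma justifies.

**Lemma 12** *Let $F:\mathbb R^p\to\mathbb R^K$ and $F':\mathbb R^{p'}\to\mathbb R^K$ be analytic, with $p'\le p$, and let $F$ be an immersion somewhere.*

*(a) If $p'<p$, or if $F'$ is nowhere an immersion, then $F(\omega)$ lies outside the image of $F'$ for almost every $\omega$.*

*(b) Let $p'=p$, and let $Z'$ be a null set outside which $F'$ is an immersion. For almost every $\omega$, each $\omega'$ with $F'(\omega')=F(\omega)$ lies outside $Z'$, and there is an analytic diffeomorphism $G$ between neighborhoods of $\omega$ and $\omega'$ with $G(\omega)=\omega'$ and $F'\circ G=F$.*

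*Proof:* Choose a projection $\Pi$ onto $p$ coordinates such that $\Pi F$ is a local diffeomorphism outside a closed null set. Preimages of null sets under $\Pi F$ are then null. In case (a) the image of $\Pi F'$ is null by Sard's theorem, which proves the claim. In case (b) the set $\Pi F'(Z')$ is null, so for almost every $\omega$ no solution $\omega'$ lies in $Z'$.

Cover the complement of $Z'$ by countably many open sets $U$, each with a coordinate projection $\Pi_U$ such that $\Pi_UF'$ is an analytic diffeomorphism of $U$ onto an open set. The map
$$G_U=(\Pi_UF'|_U)^{-1}\circ\Pi_UF$$
is analytic on its open domain, and any solution $\omega'\in U$ equals $G_U(\omega)$.

On each of the countably many components of this domain, $F'\circ G_U-F$ vanishes either identically or only on a null set. Discard all these null sets, together with the points where $F$ is not an immersion. For any remaining $\omega$ and any solution $\omega'\in U$, we have $F'\circ G_U=F$ near $\omega$. By the chain rule the derivative of $G_U$ at $\omega$ is injective, and hence invertible. □

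**Lemma 13** *As $\theta_i$ ranges over a non-empty open subset of $\mathcal A_i$, the functions $h\mapsto g(\theta_i(h))$ span all functions of $h_{\mathrm{pa}(i)}$.*

*Proof:* Suppose that $\sum_h a_hg(\theta_i(h))=0$ on the open set, where $h$ runs over the $r$ points of $\{0,1\}^{\mathrm{pa}(i)}$. Fix $h_0$. For each $h\neq h_0$ in turn, differentiate in the direction of an affine function that equals $0$ at $h$ and $1$ at $h_0$. This leaves $a_{h_0}g^{(r-1)}(\theta_i(h_0))=0$. Since $g$ is analytic and not a polynomial, $a_{h_0}=0$. □

We use the following case of Kruskal's theorem [12]. Suppose that a tensor is a sum of $r$ terms $u_h\otimes v_h\otimes w_h$, and that each of the families $(u_h)$, $(v_h)$ and $(w_h)$ is linearly independent. Then every expression for it as a sum of at most $r$ rank one terms consists of the same $r$ terms.

**Theorem 14** *Consider two deletion-regular layer models with the same link, the same visible units and the same number of parameters. Mark the second by primes. For almost every $\omega=(\xi,\theta)$, and every $\omega'=(\xi',\theta')$ with $F'(\omega')=F(\omega)$, we have $m'=m$, and there is a relabeling $\tau$ of $\{0,1\}^m$ such that*
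$$\mu'_{\xi'}\circ\tau=\mu_\xi,\qquad\theta_i'\circ\tau=\theta_i\quad\text{for all } i .$$

*Proof:* Let $Z$ and $Z'$ be the closed null sets on which some $F_{-i}$, respectively some $F'_{-i}$, fails to be an immersion. By Lemma 12(b), we may assume that $\omega\notin Z$, that $\omega'\notin Z'$, and that a local diffeomorphism $G$ satisfies $G(\omega)=\omega'$ and $F'\circ G=F$.

These assumptions and the conclusion are symmetric in the two models, so we may suppose that $m'\le m$. Restrict $G$ to a product of balls, one for $\xi$ and one for each $\theta_i$, small enough that its image avoids $Z'$.

We first show that $G$ acts on each unit separately. The coordinates with $i\notin A$ give
$$F'_{-i}\big(G(\cdot)_{-i}\big)=F_{-i}.$$
The right side does not involve $\theta_i$, and the derivative of $F'_{-i}$ is injective. Hence $G(\cdot)_{-i}$ has zero derivative in $\theta_i$. This holds for every $i$. With $\xi$ held at its given value, $\xi'$ is therefore constant, and $\theta'_i=G_i(\theta_i)$ is a function of $\theta_i$ alone. Writing $\mu=\mu_\xi$ and $\mu'=\mu'_{\xi'}$, we obtain
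$$\sum_{h}\mu(h)\prod_{i\in A}g(\theta_i(h))=\sum_{h'}\mu'(h')\prod_{i\in A}g\big(G_i(\theta_i)(h')\big) \tag{6}$$
for all $A$, and for all $\theta_1,\dots,\theta_n$ in their balls.

Next we read (6) as an equality of tensors whose indices include the parameters. Partition $[n]$ into three covers $J_1,J_2,J_3$. For each $h$, let $u_a(h)$ be the function
$$\big(A\subseteq J_a,\ (\theta_i)_{i\in J_a}\big)\;\longmapsto\;\prod_{i\in A}g(\theta_i(h)).$$
Define $u'_a(h')$ on the same domain, with $G_i(\theta_i)(h')$ in place of $\theta_i(h)$. Then (6) says that
$$\sum_h\mu(h)\,u_1(h)\otimes u_2(h)\otimes u_3(h)=\sum_{h'}\mu'(h')\,u'_1(h')\otimes u'_2(h')\otimes u'_3(h').$$
Only finitely many functions occur, so we may work in their finite-dimensional spans.

For each $a$, the $2^m$ functions $u_a(h)$ are linearly independent. To see this, evaluate a vanishing combination at $A=J_a$. By Lemma 13 and multilinearity, its coefficient vector is orthogonal to every product $\prod_{i\in J_a}f_i(h_{\mathrm{pa}(i)})$. Since $J_a$ is a cover, these products include the indicator of each point of $\{0,1\}^m$.

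The right side has $2^{m'}\le2^m$ terms. Kruskal's theorem gives $m'=m$ and a bijection $\tau$ of the cube that matches the terms. Evaluating matched terms at $A=\emptyset$ gives $\mu'\circ\tau=\mu$. Evaluating them at $A=\{i\}$, and using the injectivity of $g$, gives
$$G_i(\theta_i)\circ\tau=\theta_i$$
throughout the ball for $\theta_i$.

It remains to show that $\tau$ is a relabeling. The linear space $\{\phi\circ\tau:\phi\in\mathcal A\}$ contains an open subset of each $\mathcal A_i$, and hence all of $\mathcal A_i$. Every hidden unit has a child, so each coordinate $h_j$ equals $\phi_j(\tau(h))$ for some affine $\phi_j$. An affine function with two non-zero slopes takes at least three values on the cube. So $\phi_j$, which takes exactly the values $0$ and $1$, is a coordinate or its complement. As $\tau$ is a bijection, different $j$ give different coordinates. □

### 6.2 Deep Networks

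**Theorem 15** *Fix a type $k$ and an admissible architecture with $p_0$ parameters. Almost every network $\mathcal N$ with this type and architecture has the following properties.*

1. *The Jacobian of its visible law has rank $p_0$.*
2. *Every network of type $k$ with an admissible architecture, at most $p_0$ parameters and the same visible law is equivalent to $\mathcal N$.*
3. *If $\mathcal N$ is fully connected, then property 2 also holds with 'fully connected' in place of 'admissible'.*

No genericity is assumed of the competing network, and its depth, widths and graphs are not given in advance. In particular, $\mathcal N$ is identifiable among all networks with its own architecture and type.

*Proof:* We use induction on $L$. If $L=0$, the visible units are independent and their log odds are the parameters. A competitor with a hidden unit has more than $p_0=n_0$ parameters. So all three claims hold.

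Let $L\ge1$, and let $\xi$ be the parameter of the upper network, whose architecture is admissible. By the inductive hypothesis, $\xi\mapsto\mu_\xi$ is an immersion almost everywhere. By Corollary 11 the bottom layer model is deletion-regular, which gives property 1.

There are finitely many competing architectures, so it suffices to treat one. Lemma 12(a) excludes it, for almost every $\mathcal N$, if it has fewer than $p_0$ parameters or if its map $F'$ is nowhere an immersion. We may therefore assume that it has exactly $p_0$ parameters, and hence a hidden layer, and that $F'$ is an immersion somewhere.

Its bottom layer has $c_0'$ disjoint covers with $p_0\le2^{c_0'-5}$. For property 2 this is part of admissibility, and for property 3 it holds because $c_0'=n_0=c_0$. By Corollary 11 this layer model is also deletion-regular.

Theorem 14 now applies. For almost every $\mathcal N$, we can relabel the first hidden layer of any competitor so that $\theta_i'=\theta_i$ for all visible $i$, and so that the two upper networks have the same visible law.

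Almost every $\mathcal N$ has no zero weight, so the competitor's bottom graph contains that of $\mathcal N$. The competitor's upper network thus has at most $p_1$ parameters. It is admissible or fully connected, as the case may be. By the inductive hypothesis the two upper networks are equivalent for almost every $\xi$. They then have equally many parameters, so the competitor has no additional edge in its bottom graph. The two networks are therefore equivalent. □

For fully connected networks, Theorem 15 and Proposition 4 locate the threshold to within five units per layer. Generic identifiability holds if $n_\ell\ge\log_2p_\ell+5$ for every $\ell<L$, and fails if $n_\ell\le\log_2p_\ell$ for some $\ell$.

### 6.3 One Hidden Layer

Montúfar and Morton [14] proved that the binary RBM with $n$ visible and $m$ hidden units has dimension $\min\{2^n-1,\;nm+n+m\}$. Using this in place of Proposition 9 narrows the gap to one visible unit.

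**Theorem 16** *Consider the fully connected RBM, or sigmoid belief network, with $n\ge3$ visible units and one layer of $m$ hidden units. If $n(m+1)\le2^{n-1}$, then almost every visible law in the model, with respect to its parameters, arises from a single equivalence class of parameters. If $(n+1)(m+1)>2^n$, this fails.*

*Proof:* Deleting a visible unit leaves $n(m+1)-1\le2^{n-1}-1$ parameters. By [14] the resulting RBM has this dimension, so its map $F$ is an immersion almost everywhere. Both models have independent hidden units in (2), so Lemma 8 gives the same for the sigmoid belief network. Both layer models are thus deletion-regular. Apply Theorem 14, and note that $\mu$ determines the hidden biases. The last claim is Proposition 4. □

## 7 Examples

Consider a fully connected deep belief network with widths $784, 500, 500, 2000$, which are those of [11] without the label units. It has fewer than $2^{21}$ parameters and is easily admissible. So is the deep Boltzmann machine with widths $784,500,1000$ used in [16]. Neither has layers that halve in width.

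With $30$ visible units, the condition $n\ge2m+1$ allows $14$ hidden units, whereas Theorem 16 allows more than $17$ million. A fully connected network of constant width $30$ has $930L+30$ parameters, and Theorem 15 applies for every $L\le36{,}000$.

For sparse graphs, admissibility follows from a condition on degrees alone.

**Corollary 17** *Let $c=\lceil\log_2p_0\rceil+5$. If every hidden unit has more than $c\ln(cp_0)$ children, then the architecture is admissible.*

*Proof:* Assign the units of $V_\ell$ independently and uniformly to $c$ classes. A unit with $\Delta$ children has no child in a given class with probability at most $e^{-\Delta/c}<1/(cp_0)$. There are at most $cp_0$ pairs consisting of a unit of $V_{\ell+1}$ and a class. So with positive probability every class is a cover, and $c_\ell\ge c$. □

Thus $O(\log^2p_0)$ children per hidden unit suffice, however their sets of children overlap. No condition on the minimum number of children alone can do with fewer than order $\log p_0$, by Proposition 4 applied to fully connected networks.

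## 8 Discussion and Conclusions

We have shown that the classical deep generative models with binary units are generically identifiable nearly up to the bound given by counting parameters. Property 1 of Theorem 15 also shows that their Fisher information is non-singular almost everywhere, and that their effective dimension in the sense of [7] equals their number of parameters.

Proposition 9 and Theorem 14 hold for any analytic family of hidden laws whose parameterization is an immersion somewhere. For instance, an unrestricted positive law on $m$ binary attributes has $d=2^m-1$. For $m\ge7$ it is generically identifiable from $m+6$ fully connected logistic items. The sufficient conditions for general diagnostic models in [9] call for $2m+1$ items.

Our results are generic, and the exceptional set is not described explicitly. It contains the singular points at which the usual asymptotics break down [8]. We compare a network only with competitors that are no larger, and in the sparse case only with admissible ones. Very sparse graphs in which hidden units have a few exclusive children are covered by [10, 13] but not by Theorem 15. Finally, the proof gives neither an efficient algorithm nor a bound on sample size. Whether wide hidden layers can be recovered in polynomial time, for example after a random perturbation of the weights, is not settled here.
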